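# System-Time Tails of Triggered Packet Streams: Bounds within a Universal Factor for the $\mathrm{M^T/G/1}$ Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $\mathrm{M^T/G/1}$ queue, each customer of a Poisson stream is followed by a second customer after a random triggering delay that is independent of the service times. The known stochastic bounds for this queue do not use the delay, and the ratio of their tails is unbounded.

We construct an $\mathrm{M/G/1}$ queue with time-varying input that determines the tails of the stable $\mathrm{M^T/G/1}$ queue up to a universal factor. At every level, its workload tail is at least the true stationary tail and at most 32 times that tail. The same holds for the system times of both customer classes under first-come-first-served service. The delay distribution is arbitrary, the two service times in a pair may be dependent and heavy-tailed, and the load may be any number below one. These results follow from a two-sided comparison of crossing probabilities for arbitrary boundaries. Its upper half is a Poisson counterpart of Slepian's inequality. Its lower half rests on an almost-orthogonality property of the Poisson chaos expansion.

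**Keywords:** Queueing theory; Triggered-arrival queues; Tail probabilities; Time-varying queues; Poisson chaos

## 1. Introduction

A sensor may send an alarm and later a report, and a radio may repeat a packet without waiting for an acknowledgment. The $\mathrm{M^T/G/1}$ queue of Rahnamania, Mandjes and Ashtiani [1,2] models a link shared by such devices. Primary customers form a Poisson stream, and each causes one secondary arrival after a *triggering delay*. Latency requirements in these applications concern very small violation probabilities. What is needed is therefore the system-time tail with controlled *relative* error.

For exponential delays and independent service times, [2] gives a matrix-analytic method. For general delays, a Markov description must record the residual delay of every pending secondary customer. The approach of [1] avoids this state space and proves
$$V_{\mathrm L}\le_{\mathrm{st}}V_{\mathrm M}\le_{\mathrm{st}}V_{\mathrm U}.$$
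Here $V_{\mathrm M}$ is the stationary workload, $V_{\mathrm L}$ is the workload when the two classes arrive as independent Poisson streams, and $V_{\mathrm U}$ is the workload when each pair arrives as a batch. The outer tails can have different exponential rates, and either one can be wrong by an arbitrarily large factor (Section 4.3). The regime of intermediate delays is left open in [1].

Related models appear in risk theory as delayed claims. With light tails, the delay does not change the Lundberg exponent [3,4]. Subexponential asymptotics for dependent input are studied in [5]. Such asymptotics fix the model and let the level grow, so they do not give the relative error at a prescribed level, delay and load.

We show that one classical queue gives this control for all parameters at once. Let $F$ be the distribution function of the delay. The *envelope queue* is observed at time $0$. At time $-t$ it receives the input of the batch queue with weight $F(t)$ and that of the independent-arrival queue with weight $1-F(t)$. For a deterministic delay $d$, this means running the batch queue until time $-d$ and the independent-arrival queue afterwards. Its workload $V_{\mathrm E}$ at time $0$ satisfies
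$$
\frac1{32}\,\mathbb P(V_{\mathrm E}>x)\;\le\;\mathbb P(V_{\mathrm M}>x)\;\le\;\mathbb P(V_{\mathrm E}>x),\qquad x\ge0. \tag{1}
$$
We assume Poisson primary arrivals, i.i.d. service pairs, i.i.d. delays independent of the service times, and load below one. No further moment condition is needed. Table 1 places (1) among the earlier results.

**Table 1.** Results on the $\mathrm{M^T/G/1}$ queue. In each row the delay is independent of the service times.

| Reference | Triggering delay | Service times in a pair | Main result |
|---|---|---|---|
| [2] | Exponential | Independent | Matrix-analytic method with truncation |
| [1] | Finite mean | Any dependence, finite variance | Stochastic bounds with unbounded tail ratio |
| This paper | Arbitrary | Any dependence, finite mean | Tails within a factor 32 at every level |

The paper makes three contributions.

- *Comparison of crossing probabilities.* The triggered input and the envelope input cross any boundary with probabilities that agree within a factor 32 (Theorem 7).
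- *Workload and system-time bounds.* We deduce (1), its analogues for both customer classes, and bounds on quantiles (Theorem 8).
- *A closed form.* For deterministic delays and equal exponential service times within a pair, a sum of two exponentials gives the primary system-time tail within a factor 34. This locates the level at which the independent-arrival approximation stops being reliable (Corollary 9).

Two ideas in the proof are borrowed. For Gaussian input, Slepian's inequality [6] is used to compare a process with a time-changed Brownian motion having the same marginals [7]. Our upper bound is a Poisson version of that comparison. Our lower bound starts from the second-moment method for hitting probabilities, which loses at most a factor two for Markov chains [8]. The triggered input is not Markov. The main new step is to show that its second moment is still controlled by that of the envelope, using the variance formula of Last and Penrose [9].

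Section 2 defines the two queues, and Section 3 compares their inputs. Section 4 derives the queueing bounds, Section 5 evaluates them, and Section 6 concludes.

## 2. System Model

### 2.1. Arrival Process and Queue Dynamics

Primary customers arrive according to a Poisson process of rate $\lambda$ on $\mathbb R$. Each carries an independent copy of a triple $(X_{\mathrm P},X_{\mathrm S},Y)$ of finite non-negative random variables. The primary customer brings work $X_{\mathrm P}$, and its secondary customer brings work $X_{\mathrm S}$ a time $Y$ later. The delay $Y$ is independent of $(X_{\mathrm P},X_{\mathrm S})$, whose joint law $B$ is arbitrary. Write
$$F(t)=\mathbb P(Y\le t),\qquad \overline F=1-F,\qquad o(t)=\int_0^t\overline F(r)\,\mathrm dr .$$

One server works at unit speed in first-come-first-served order, with an infinite buffer. If $Y=0$, the primary customer goes first. Statements about the stationary queue assume
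$$\rho=\lambda\,\mathbb E[X_{\mathrm P}+X_{\mathrm S}]<1 .$$
Let $A(t)$ be the work arriving in $[-t,0)$. Then
$$V_{\mathrm M}=\sup_{t\ge0}\,\{A(t)-t\}.$$

From now on $t$ measures time backwards. Describe a pair by $\xi=(s,y,a,b)$, where its secondary customer arrives at time $-s$, its delay is $y$, and $a,b$ are its primary and secondary service times. By the displacement theorem, the pairs with $s>0$ form a Poisson process with intensity
$$\Lambda(\mathrm d\xi)=\lambda\,\mathrm ds\,F(\mathrm dy)\,B(\mathrm da,\mathrm db).$$
Such a pair *opens* at $s$ and *closes* at $c=s+y$. Its contribution to $A(t)$ is
$$m_\xi(t)=b\,\mathbf 1\{s\le t\}+a\,\mathbf 1\{c\le t\}.$$
Put $Z(t)=\sum_\xi m_\xi(t)$. Then $A=A_0+Z$, where $A_0$ is the primary work of the pairs with $s\le0$. The process $A_0$ is independent of $Z$. It has independent increments, with jumps distributed as $X_{\mathrm P}$ at rate $\lambda\overline F(t)$.

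### 2.2. The Envelope Queue

**Definition.** Let $Z_{\mathrm E}$ be a time-inhomogeneous compound Poisson process, independent of $A_0$, with

- jumps distributed as $X_{\mathrm S}$ at rate $\lambda\overline F(t)$, and
- jumps distributed as $X_{\mathrm P}+X_{\mathrm S}$ at rate $\lambda F(t)$.

The *envelope input* and the *envelope workload* are
$$A_{\mathrm E}=A_0+Z_{\mathrm E},\qquad V_{\mathrm E}=\sup_{t\ge0}\,\{A_{\mathrm E}(t)-t\}.$$

**Lemma 1.** For every $t\ge0$, the variables $Z(t)$ and $Z_{\mathrm E}(t)$ have the same law.

*Proof.* The numbers of pairs open at $t$ and closed by $t$ are independent Poisson variables with means $\lambda o(t)$ and $\lambda(t-o(t))$. These pairs contribute independent copies of $X_{\mathrm S}$ and of $X_{\mathrm P}+X_{\mathrm S}$, respectively. The same description holds for $Z_{\mathrm E}(t)$. ∎

## 3. Comparison Principles

Fix times $0<t_1<\dots<t_J$ and real thresholds $g_1,\dots,g_J$. Define
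$$p=\mathbb P\big(Z(t_j)>g_j\text{ for some }j\big),$$
and define $p_{\mathrm E}$ in the same way from $Z_{\mathrm E}$. We will show that $p_{\mathrm E}/32\le p\le p_{\mathrm E}$.

We write $\nabla_m\varphi(z)=\varphi(z+m)-\varphi(z)$. For a function of $(t,z)$, this operator acts on $z$. Inside expectations, $(X_{\mathrm P},X_{\mathrm S})$ denotes a service pair independent of the input processes.

### 3.1. Crossing Probabilities of the Envelope

Let
$$u(t,z)=\mathbb P\big(z+Z_{\mathrm E}(t_j)-Z_{\mathrm E}(t)>g_j\text{ for some }j\text{ with }t_j>t\big).$$
This function is non-decreasing in $z$, and $u(0,0)=p_{\mathrm E}$. Evaluating it along the triggered input gives the upper bound.

**Lemma 2.** $p\le p_{\mathrm E}$.

*Proof.* See Appendix A. ∎

For the lower bound, we weight each crossing by the probability that the envelope would not cross again:
$$h_j(z)=\mathbf 1\{z>g_j\}\,\big(1-u(t_j,z)\big).$$
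Splitting according to the last crossing and using independent increments gives
$$
u(t,z)=\sum_{j:\,t_j>t}\mathbb E\,h_j\big(z+Z_{\mathrm E}(t_j)-Z_{\mathrm E}(t)\big). \tag{2}
$$
Define the weighted crossing counts
$$H=\sum_jh_j(Z(t_j)),\qquad H_{\mathrm E}=\sum_jh_j(Z_{\mathrm E}(t_j)).$$

**Lemma 3.** $\mathbb E[H]=\mathbb E[H_{\mathrm E}]=p_{\mathrm E}$ and $\mathbb E[H_{\mathrm E}^2]\le2p_{\mathrm E}$.

*Proof.* The first claim follows from Lemma 1 and from (2) at $(0,0)$. Also by (2),
$$\mathbb E\Big[\sum_{j\ge i}h_j(Z_{\mathrm E}(t_j))\,\Big|\,Z_{\mathrm E}(t_i)=z\Big]=h_i(z)+u(t_i,z)\le1 .$$
Now take expectations in $H_{\mathrm E}^2\le2\sum_ih_i(Z_{\mathrm E}(t_i))\sum_{j\ge i}h_j(Z_{\mathrm E}(t_j))$. ∎

Since $H=0$ unless $Z$ crosses a threshold, the Cauchy–Schwarz inequality yields
$$
p_{\mathrm E}^2\le p\;\mathbb E[H^2]. \tag{3}
$$
It remains to compare the variances of $H$ and $H_{\mathrm E}$.

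### 3.2. Decomposition by Openings and Closings

We use the following formula [9, Theorem 1.1]. Let $\eta$ be a Poisson process with $\sigma$-finite intensity $\Lambda$, let $f(\eta)$ be square integrable, and set $D_\xi f(\eta)=f(\eta+\delta_\xi)-f(\eta)$. Then
$$
\operatorname{Var}f(\eta)=\sum_{n\ge1}\frac1{n!}\int\big(\mathbb E\,D_{\xi_1}\cdots D_{\xi_n}f(\eta)\big)^2\,\mathrm d\Lambda^n . \tag{4}
$$

For $\mathbf m=(m_1,\dots,m_n)$, define
$$f_j(\mathbf m)=\mathbb E\,\nabla_{m_1}\cdots\nabla_{m_n}h_j(Z(t_j)),\qquad K_t(\mathbf m)=\sum_{j:\,t_j>t}f_j(\mathbf m).$$
Both functions are symmetric and vanish if some $m_i=0$. Lemma 1, applied at $t$ and at each $t_j$, together with (2) gives
$$
K_t(\mathbf m)=\mathbb E\,\nabla_{m_1}\cdots\nabla_{m_n}u(t,Z(t)). \tag{5}
$$

Fix $n$ pairs $\xi_1,\dots,\xi_n$ and write $\mathbf m(t)=(m_{\xi_1}(t),\dots,m_{\xi_n}(t))$. The $n$th kernel of $H$ in (4) is
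$$\Psi=\sum_jf_j(\mathbf m(t_j)).$$
Outside a $\Lambda^n$-null set, different pairs share no opening or closing time, and none of these times equals a $t_j$. A single pair may have $c_i=s_i$.

Let $\mathbf m_{-i}(t)$ be $\mathbf m(t)$ without coordinate $i$. Let $s_*=\max_i s_i$ be the last opening time, attained by pair $i_*$. The terms of $\Psi$ with $t_j<s_*$ vanish. After the last opening, $\mathbf m$ changes only at closing times. Telescoping over these changes gives
$$
\Psi=K_{s_*}\big(b_{i_*},\mathbf m_{-i_*}(s_*)\big)+\sum_{i:\,c_i\ge s_*}\Big[K_{c_i}\big(a_i+b_i,\mathbf m_{-i}(c_i)\big)-K_{c_i}\big(b_i,\mathbf m_{-i}(c_i)\big)\Big]. \tag{6}
$$
Call the first term $\Psi_*$. Let $\Psi_k$ be the term of the sum whose closing leaves exactly $k$ of the $n$ pairs open, and set $\Psi_k=0$ if there is no such term. Thus
$$\Psi=\Psi_*+\sum_{k=0}^{n-1}\Psi_k .$$
We write $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the norm and inner product of $L^2(\Lambda^n)$.

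**Lemma 4.**
$$\sum_{n\ge1}\frac1{n!}\Big(\|\Psi_*\|_n^2+\sum_{k=0}^{n-1}\|\Psi_k\|_n^2\Big)\le\operatorname{Var}H_{\mathrm E}.$$

*Proof.* For bounded measurable $\varphi$, formula (4) gives
$$
\mathbb E\big[\varphi(Z(t))^2\big]=\sum_{n\ge0}\frac1{n!}\int_{s_1,\dots,s_n\le t}\big(\mathbb E\,\nabla_{m_{\xi_1}(t)}\cdots\nabla_{m_{\xi_n}(t)}\varphi(Z(t))\big)^2\,\mathrm d\Lambda^n, \tag{7}
$$
where the term $n=0$ is the squared mean. Put
$$\Delta_1(t)=\nabla_{X_{\mathrm S}}u(t,Z(t)),\qquad \Delta_2(t)=\nabla_{X_{\mathrm P}+X_{\mathrm S}}u(t,Z(t))-\Delta_1(t).$$

In $\|\Psi_*\|_n^2$, single out the pair that opens last. There are $n$ choices. If it opens at $t$ with service times $(a,b)$, the other $n-1$ pairs range over $\{s\le t\}$. By (5), and by (7) with $\varphi=\nabla_bu(t,\cdot)$,
$$\sum_n\frac1{n!}\|\Psi_*\|_n^2=\lambda\int_0^\infty\mathbb E[\Delta_1(t)^2]\,\mathrm dt .$$

Next, $\sum_k\Psi_k^2$ is the sum of the squares of the bracketed terms in (6). Single out the closing pair. Its closing time has intensity $\lambda F(t)\,\mathrm dt$, and the other pairs again range over $\{s\le t\}$. Taking $\varphi=(\nabla_{a+b}-\nabla_b)u(t,\cdot)$ in (7) gives
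$$\sum_n\frac1{n!}\sum_k\|\Psi_k\|_n^2=\lambda\int_0^\infty F(t)\,\mathbb E[\Delta_2(t)^2]\,\mathrm dt .$$

Finally, apply (4) to $H_{\mathrm E}$ as a function of the Poisson process of jumps of $Z_{\mathrm E}$. For $n$ jumps with sizes $\mathbf m$, the last of which occurs at $t$, the kernel is $K_t(\mathbf m)$. Single out the last jump, and use the version of (7) for $Z_{\mathrm E}$ together with Lemma 1. This gives
$$\operatorname{Var}H_{\mathrm E}=\lambda\int_0^\infty\mathbb E\Big[\overline F(t)\,\Delta_1(t)^2+F(t)\big(\Delta_1(t)+\Delta_2(t)\big)^2\Big]\mathrm dt .$$
Because $u$ is non-decreasing in $z$, both $\Delta_1$ and $\Delta_2$ are non-negative. Hence $(\Delta_1+\Delta_2)^2\ge\Delta_1^2+\Delta_2^2$, and the claim follows. ∎

### 3.3. Almost Orthogonality of the Closings

The sum in (6) can have $n$ terms, and $n$ is unbounded, so Lemma 4 alone does not control $\operatorname{Var}H$. The next lemma bounds the correlations between these terms by numbers that do not depend on $n$ or on the model. For integers $k>l\ge0$, put
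$$r_{kl}=\frac{(2l)!\,k!}{l!\,(k+l)!}=\prod_{i=l+1}^k\frac{i}{i+l}.$$

**Lemma 5.** For $0\le l<k<n$,
$$|\langle\Psi_k,\Psi_l\rangle_n|\le\sqrt{r_{kl}}\;\|\Psi_k\|_n\,\|\Psi_l\|_n .$$

*Proof.* If $Y=0$ almost surely, then $\Psi_k=0$ almost everywhere. Otherwise $o(t)>0$ for all $t>0$, which we now assume. Order the closing times as $\tau_0>\tau_1>\dots>\tau_{n-1}$, and let $C_k=\{\tau_k\ge s_*\}$. Then $\Psi_k$ vanishes outside $C_k$, and $C_k\subset C_l$. For $s\le t$, define
$$w(s,t)=\int_0^s\overline F(t-r)\,\mathrm dr .$$
Thus $\lambda w(s,t)$ is the $\Lambda$-measure of the pairs that open by $s$ and close after $t$. In particular, $w(t,t)=o(t)$.

On $C_k$, let $\mathcal D_k$ denote the following data:

- the indices of the $k$ pairs that close after $\tau_k$;
- all coordinates of the other $n-k$ pairs;
- all service times.

By (6), $\Psi_k$ is a function of $\mathcal D_k$. Once $\mathcal D_k$ is fixed, the only constraint on each of the $k$ remaining pairs is $s_i\le\tau_k<s_i+y_i$. By Fubini's theorem, their coordinates $(s_i,y_i)$ are conditionally i.i.d., with law $\mathrm ds\,F(\mathrm dy)/o(\tau_k)$ on this set. This step uses the independence of delays and service times. The same description holds on $C_l$ given $\mathcal D_l$.

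Introduce the weight
$$\Theta=\Big(\frac{w(\tau_k,\tau_l)}{o(\tau_k)}\Big)^{l}.$$

First condition on $\mathcal D_k$. The $k$ remaining closing times have the continuous survival function $w(\tau_k,\cdot)/o(\tau_k)$, and $\tau_l$ is the $(l+1)$th largest of them. So $w(\tau_k,\tau_l)/o(\tau_k)$ is distributed as the $(l+1)$th smallest of $k$ independent uniform variables. This is the $\mathrm{Beta}(l+1,k-l)$ law, whose $l$th moment is $r_{kl}$. Hence $\Theta>0$ almost everywhere on $C_k$, and
$$
\int_{C_k}\Psi_k^2\,\Theta\,\mathrm d\Lambda^n=r_{kl}\,\|\Psi_k\|_n^2 . \tag{8}
$$

Now work on $C_l$ and condition on $\mathcal D_l$. These data determine $\Psi_l$, $\tau_l$, $\tau_k$ and $\Theta$. The event $C_k$ requires all $l$ remaining pairs to have opened by $\tau_k$. Its conditional probability is therefore at most
$$\Big(\frac{w(\tau_k,\tau_l)}{o(\tau_l)}\Big)^l\le\Theta,$$
since $o$ is non-decreasing. Consequently,
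$$
\int_{C_k}\Psi_l^2\,\Theta^{-1}\,\mathrm d\Lambda^n\le\|\Psi_l\|_n^2 . \tag{9}
$$
The Cauchy–Schwarz inequality on $C_k$, combined with (8) and (9), proves the lemma. ∎

For $l=0$ and $l=1$, the numbers $r_{kl}$ are not summable in $k$. We treat these two terms separately and bound the rest as follows.

**Lemma 6.** For every finitely supported non-negative sequence $(x_k)$,
$$\sum_{k>l\ge2}\sqrt{r_{kl}}\,x_kx_l\le6\sum_{k\ge2}x_k^2 .$$

*Proof.* See Appendix B. ∎

### 3.4. The Two-Sided Comparison

Lemmas 5 and 6 give
$$\Big\|\sum_{k\ge2}\Psi_k\Big\|_n^2\le13\sum_{k\ge2}\|\Psi_k\|_n^2 .$$
Therefore
$$\|\Psi\|_n\le\|\Psi_*\|_n+\|\Psi_0\|_n+\|\Psi_1\|_n+\sqrt{13}\,\Big(\sum_{k\ge2}\|\Psi_k\|_n^2\Big)^{1/2}.$$
Since $1+1+1+13=16$, the Cauchy–Schwarz inequality yields
$$\|\Psi\|_n^2\le16\Big(\|\Psi_*\|_n^2+\sum_k\|\Psi_k\|_n^2\Big).$$
Divide by $n!$ and sum over $n$. By (4) and Lemma 4,
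$$
\operatorname{Var}H\le16\operatorname{Var}H_{\mathrm E}. \tag{10}
$$

**Theorem 7.** In the model of Section 2, for every countable set $\mathcal T\subset[0,\infty)$ and every function $g:\mathcal T\to\mathbb R$,
$$
\frac1{32}\,\mathbb P\big(\exists t\in\mathcal T:A_{\mathrm E}(t)>g(t)\big)\le\mathbb P\big(\exists t\in\mathcal T:A(t)>g(t)\big)\le\mathbb P\big(\exists t\in\mathcal T:A_{\mathrm E}(t)>g(t)\big).
$$
The same inequalities hold with $(Z,Z_{\mathrm E})$ in place of $(A,A_{\mathrm E})$. No stability or moment condition is required.

*Proof.* By (10) and Lemma 3,
$$\mathbb E[H^2]\le16\,\mathbb E[H_{\mathrm E}^2]\le32\,p_{\mathrm E}.$$
Then (3) gives $p\ge p_{\mathrm E}/32$, and Lemma 2 gives $p\le p_{\mathrm E}$. This proves the claim for $(Z,Z_{\mathrm E})$ and finitely many positive times. Both processes vanish at time $0$, so adding that time either changes nothing or makes both probabilities equal to one. Monotone convergence extends the claim to countable $\mathcal T$. For $(A,A_{\mathrm E})$, condition on $A_0$ and use the boundary $g-A_0$. ∎

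**Remark 1.** Read forward in time, $Z$ is the claims process of the by-claim risk model [4], with main claim $b$ and delayed claim $a$. Theorem 7 thus also compares the ruin probability of that model with that of a time-inhomogeneous compound Poisson model, within a factor 32, for every initial capital and horizon.

## 4. Workload and System-Time Distribution Bounds

### 4.1. Tail and Quantile Bounds

By the Mecke formula [10, Theorem 4.1], a typical customer sees the stationary input together with its own pair. Let $(X_{\mathrm P},X_{\mathrm S},Y)$ describe that pair, independently of $A$. The stationary system times of the two classes are distributed as
$$
S_{\mathrm P}=X_{\mathrm P}+\sup_{t\ge0}\{A(t)-t\},\qquad S_{\mathrm S}=X_{\mathrm S}+\sup_{t\ge0}\big\{A(t)+X_{\mathrm P}\mathbf 1\{t\ge Y\}-t\big\}. \tag{11}
$$
Define $S_{\mathrm{P,E}}$ and $S_{\mathrm{S,E}}$ by replacing $A$ with $A_{\mathrm E}$ in (11). For a random variable $W$, write $Q_\varepsilon(W)=\inf\{x:\mathbb P(W>x)\le\varepsilon\}$.

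**Theorem 8.** Consider the $\mathrm{M^T/G/1}$ queue of Section 2 with $\rho<1$. Let $(W,W_{\mathrm E})$ be any of the pairs $(V_{\mathrm M},V_{\mathrm E})$, $(S_{\mathrm P},S_{\mathrm{P,E}})$ and $(S_{\mathrm S},S_{\mathrm{S,E}})$. Then
$$\frac1{32}\,\mathbb P(W_{\mathrm E}>x)\le\mathbb P(W>x)\le\mathbb P(W_{\mathrm E}>x),\qquad x\ge0 .$$
In particular, for $0<\varepsilon<1/32$,
$$Q_{32\varepsilon}(W_{\mathrm E})\le Q_\varepsilon(W)\le Q_\varepsilon(W_{\mathrm E}).$$

*Proof.* In each case $W=\sup_t\{A(t)+\Xi(t)\}$ and $W_{\mathrm E}=\sup_t\{A_{\mathrm E}(t)+\Xi(t)\}$, where $\Xi$ is right-continuous and independent of the inputs. The suprema may therefore be taken over rational $t$. Condition on $\Xi$ and apply Theorem 7 with $g=x-\Xi$. The quantile bounds follow from the tail bounds. ∎

The proof applies to any right-continuous $\Xi$ that is independent of the input. It therefore also covers the workload with independent cross traffic or an independent time-varying service rate.

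**Remark 2.** We do not claim that 32 is optimal, but it cannot be replaced by a number below $3/2$. Take $X_{\mathrm P}=X_{\mathrm S}=Y=1$. Then $\mathbb P(V_{\mathrm M}>0)=2\lambda$, while
$$\mathbb P(V_{\mathrm E}=0)=e^{-2\lambda}\,\mathbb P(V_{\mathrm U}\le1)=(1-2\lambda)e^{-\lambda}.$$
So $\mathbb P(V_{\mathrm E}>0)\sim3\lambda$ as $\lambda\to0$. This example also shows that the batch bound of [1] can be the smaller upper bound at low levels. The two sets of bounds should be used together.

### 4.2. Evaluating the Envelope

The envelope workload is a one-dimensional Markov process for every delay distribution. Its jump measure at time $-t$ is
$$\nu_t=\lambda\overline F(t)\big[\mathbb P(X_{\mathrm P}\in\cdot)+\mathbb P(X_{\mathrm S}\in\cdot)\big]+\lambda F(t)\,\mathbb P(X_{\mathrm P}+X_{\mathrm S}\in\cdot).$$
Let $G(t,\cdot)$ be its distribution function at time $-t$, so that $G(0,x)=\mathbb P(V_{\mathrm E}\le x)$. Then $G$ solves the classical integro-differential equation of a time-varying $\mathrm{M/G/1}$ queue [11,12],
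$$(\partial_t+\partial_x)\,G(t,x)=\int\big[G(t,x)-G(t,x-m)\big]\,\nu_t(\mathrm dm),\qquad x\ge0 .$$
The derivative is taken almost everywhere along lines of constant $x-t$, and $G(t,x)=0$ for $x<0$.

If $Y\le d$ almost surely, then $G(d,\cdot)$ is the Pollaczek–Khinchine distribution of $V_{\mathrm U}$, and the equation need only be solved on $[0,d]$. For unbounded $Y$, the function $G$ is the decreasing limit, as $T\to\infty$, of the solutions started from an empty queue at time $-T$.

For a deterministic delay $d$, let $R(t)$ be the cumulative input of the independent-arrival queue minus $t$. Then
$$
V_{\mathrm E}\overset{\mathrm d}=\max\Big\{\sup_{t\le d}R(t),\;R(d)+V_{\mathrm U}\Big\}, \tag{12}
$$
with $V_{\mathrm U}$ independent of $R$.

### 4.3. Which Bound Applies to the Tail?

The following case is one of those simulated in [1].

**Corollary 9.** Let $X_{\mathrm P}=X_{\mathrm S}$ be exponential with mean one, let $Y=d$, and let $0<\rho<1$. Put
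$$\gamma=\frac{1-\rho}2,\qquad\beta=\frac{\gamma^2}{1-\gamma},\qquad T_1(x)=\frac{\rho}{1-\gamma}\,e^{-\gamma x-\beta d},\qquad T_2(x)=e^{-2\gamma x}.$$
Then, for all $x\ge0$ and $d\ge0$,
$$
\frac{T_1(x)+T_2(x)}{34}\le\max\Big\{T_2(x),\frac{T_1(x)-T_2(x)}{32}\Big\}\le\mathbb P(S_{\mathrm P}>x)\le T_1(x)+T_2(x). \tag{13}
$$

*Proof.* Both comparison queues of [1] have $\mathrm{M/M/1}$ workloads in this case. Hence $\mathbb P(V_{\mathrm U}>x)=\rho e^{-\gamma x}$ and $\mathbb P(V_{\mathrm L}+X_{\mathrm P}>x)=T_2(x)$. Moreover, for $\theta<1$,
$$\mathbb E\,e^{\theta R(d)}=\exp\Big\{d\Big(\frac{\rho\theta}{1-\theta}-\theta\Big)\Big\}.$$
With $D=R(d)+X_{\mathrm P}$, this gives
$$\mathbb E\big[\rho e^{\gamma(D-x)}\big]=T_1(x),\qquad\mathbb E\big[\rho e^{2\gamma(D-x)}\big]=T_2(x).$$
It follows that
$$\mathbb P(D\le x<D+V_{\mathrm U})=\mathbb E\big[\rho e^{\gamma(D-x)};\,D\le x\big]$$
lies between $T_1(x)-T_2(x)$ and $T_1(x)$.

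By (12), the event $\{S_{\mathrm{P,E}}>x\}$ is the union of $\{D\le x<D+V_{\mathrm U}\}$ and $\{\sup_{t\le d}R(t)+X_{\mathrm P}>x\}$. The latter has probability at most $T_2(x)$. Thus
$$T_1(x)-T_2(x)\le\mathbb P(S_{\mathrm{P,E}}>x)\le T_1(x)+T_2(x).$$
Theorem 8, together with the bound $\mathbb P(S_{\mathrm P}>x)\ge T_2(x)$ from [1], gives the last two inequalities in (13). The first follows from $T_1+T_2=(T_1-T_2)+2T_2$. ∎

The two exponentials are equal at the level
$$x_c=\frac{1-\rho}{1+\rho}\,d+\frac1\gamma\log\frac{1+\rho}{2\rho}.$$
For $x\le x_c$, the independent-arrival queue gives the tail within a factor two. For $x\ge x_c$, the true tail is at least $e^{\gamma(x-x_c)}/34$ times the independent-arrival tail, and the batch tail is at least $e^{\beta d}/4$ times the true tail. When $d$ and $x-x_c$ are both large, neither comparison queue has the right order of magnitude. For tail guarantees, the choice of approximation must therefore depend on the target level as well as on the delay.

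## 5. Numerical Results

We evaluate (13) at $\rho=0.8$, where
$$T_1(x)=\tfrac89\,e^{-x/10-d/90},\qquad T_2(x)=e^{-x/5}.$$
No new simulations are used.

For $d=1$, $5$ and $20$, the simulated 99th percentiles of $S_{\mathrm P}$ in [1, Table 2] are $44.44$, $42.90$ and $39.80$. At these levels, the upper bound $T_1+T_2$ equals $0.0105$, $0.0117$ and $0.0136$. In these cases it exceeds the simulated probability by a factor of less than $1.4$.

The new lower bound is informative at much smaller probabilities. Table 2 compares the intervals guaranteed for the quantile at violation probability $10^{-9}$.

**Table 2.** Guaranteed intervals for $Q_{10^{-9}}(S_{\mathrm P})$ in the setting of Corollary 9 with $\rho=0.8$, rounded outwards.

| Delay $d$ | From [1] | From (13) |
|---|---|---|
| 20 | [103.6, 206.1] | [169.1, 203.9] |
| 200 | [103.6, 206.1] | [149.1, 183.9] |
| 500 | [103.6, 206.1] | [115.8, 150.6] |
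| 1000 | [103.6, 206.1] | [103.6, 105.8] |

## 6. Conclusion

For the stable $\mathrm{M^T/G/1}$ queue with delays independent of the service times, a time-varying $\mathrm{M/G/1}$ input determines the workload and system-time tails within a factor 32. The factor is uniform over the level, the load, the delay distribution and the joint service distribution. Tail probabilities can thus be estimated with guaranteed relative accuracy without tracking the pending secondary customers.

Two questions remain open. The first is the optimal constant, which lies between $3/2$ and $32$. The second concerns workflows with more than two stages, for which a different envelope is needed. For example, with three unit packets at offsets $0$, $1$ and $2$, the ratio $\mathbb P(A(t)=1)/\mathbb P(A(t)=0)$ falls from $3\lambda$ at $t=1$ to $2\lambda$ at $t=2$. This ratio is additive under independent sums of non-negative integer variables, so no non-decreasing input with independent increments has these marginals.

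## Appendix A. Proof of Lemma 2

Put $v=1-u$, which is non-increasing in $z$. Between consecutive times $t_j$, the function $v(\cdot,z)$ is Lipschitz and satisfies, almost everywhere, the backward equation of $Z_{\mathrm E}$:
$$
\partial_tv+\lambda\,\mathbb E\,\nabla_{X_{\mathrm S}}v+\lambda F(t)\,\mathbb E\big(\nabla_{X_{\mathrm P}+X_{\mathrm S}}-\nabla_{X_{\mathrm S}}\big)v=0 . \tag{14}
$$
At the times $t_j$ we have $v(t_j-,z)=\mathbf 1\{z\le g_j\}\,v(t_j,z)$. Define
$$N(t)=\mathbf 1\{Z(t_j)\le g_j\text{ for all }t_j\le t\},\qquad M(t)=N(t)\,v(t,Z(t)).$$
Then $M(0)=1-p_{\mathrm E}$ and $\mathbb E[M(t_J)]=1-p$. Almost surely, $Z$ has finitely many jumps in $[0,t_J]$ and none at a time $t_j$. Hence $M$ does not jump at any $t_j$.

We compute the expected jumps of $M$ with the Mecke formula [10, Theorem 4.1]. For a Poisson process $\eta$ with intensity $\Lambda$ and an integrable function $f$, it states that
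$$\mathbb E\sum_{\xi\in\eta}f(\xi,\eta)=\int\mathbb E\,f(\xi,\eta+\delta_\xi)\,\Lambda(\mathrm d\xi).$$
A pair with $y=0$ is treated as opening and then immediately closing.

Adding a pair that opens at $t$ does not change $N$ before $t$. So the openings contribute
$$\lambda\int_0^{t_J}\mathbb E\big[N(t)\,\nabla_{X_{\mathrm S}}v(t,Z(t))\big]\,\mathrm dt .$$

Adding a pair $\xi$ that closes at $t$ replaces $N(t)$ by an indicator $N^\xi(t)\le N(t)$. The jump of $M$ at its closing is
$$N^\xi(t)\,(\nabla_{a+b}-\nabla_b)\,v(t,Z(t)),$$
where $Z$ excludes $\xi$. The second factor is non-positive. So the closings contribute at least
$$\lambda\int_0^{t_J}F(t)\,\mathbb E\big[N(t)\,(\nabla_{X_{\mathrm P}+X_{\mathrm S}}-\nabla_{X_{\mathrm S}})\,v(t,Z(t))\big]\,\mathrm dt .$$

The motion between jumps contributes $\int_0^{t_J}\mathbb E[N(t)\,\partial_tv(t,Z(t))]\,\mathrm dt$. By (14), these three integrals sum to zero. Hence $1-p\ge1-p_{\mathrm E}$. ∎

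## Appendix B. Proof of Lemma 6

We use Schur's test with the weights
$$q_{kl}=\prod_{i=l+1}^k\frac{i}{i+\alpha_l},\qquad\alpha_l=\frac{l+4}3,\qquad q_{ll}=1 .$$

*Column sums.* The recursion $(k+\alpha_l)\,q_{kl}=k\,q_{k-1,l}$ can be written as
$$(\alpha_l-1)\,q_{kl}=k\,q_{k-1,l}-(k+1)\,q_{kl}.$$
Summing over $k>l$ gives
$$\sum_{k>l}q_{kl}\le\frac{l+1}{\alpha_l-1}=3 .$$

*Row sums.* For $k>l\ge2$, put $j=l-2$ and $h=k-l$, so that $l-\alpha_l=2j/3$. The inequality between harmonic and arithmetic means gives
$$\sum_{i=l+1}^k\frac1{i+l}\ge\frac{2h}{4j+h+9}.$$
Hence
$$\frac{r_{kl}}{q_{kl}}=\prod_{i=l+1}^k\Big(1-\frac{2j/3}{i+l}\Big)\le\exp\Big(-\frac{4jh}{3(4j+h+9)}\Big).$$
The fraction in the exponent is non-decreasing in both $j$ and $h$. With $m=\min\{j,h\}$, it is therefore at least
$$\frac{4m^2}{3(5m+9)}\ge\frac4{15}\cdot\frac{m^2}{m+2}\ge\frac4{15}\,(m-2)^+ .$$
For fixed $k$, the value $m=0$ occurs at most once, and every other value occurs at most twice. Since $(1-e^{-4/15})^{-1}<4.3$,
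$$\sum_{l=2}^{k-1}\frac{r_{kl}}{q_{kl}}\le1+2\Big(1+\frac1{1-e^{-4/15}}\Big)<12 .$$

The Cauchy–Schwarz inequality now gives
$$\sum_{k>l\ge2}\sqrt{r_{kl}}\,x_kx_l\le\Big(\sum_{k>l\ge2}\frac{r_{kl}}{q_{kl}}\,x_k^2\Big)^{1/2}\Big(\sum_{k>l\ge2}q_{kl}\,x_l^2\Big)^{1/2}\le\sqrt{12\cdot3}\,\sum_{k\ge2}x_k^2 .$$
This proves the lemma. ∎

## References

[1] M. Rahnamania, M. Mandjes, F. Ashtiani, Analysis of triggered packet streams: Stochastic bounds on system time under general triggering delays, arXiv:2610.40865 (2026).

[2] M. Rahnamania, M. Mandjes, F. Ashtiani, Analysis of triggered packet streams: A matrix-analytic method for exponential triggering delays, arXiv:2609.02320 (2026).

[3] P. Brémaud, An insensitivity property of Lundberg's estimate for delayed claims, J. Appl. Probab. 37 (2000) 914–917.

[4] K. C. Yuen, J. Guo, K. W. Ng, On ultimate ruin in a delayed-claims risk model, J. Appl. Probab. 42 (2005) 163–174.

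[5] S. Asmussen, H. Schmidli, V. Schmidt, Tail probabilities for non-standard risk and queueing processes with subexponential jumps, Adv. Appl. Probab. 31 (1999) 422–447.

[6] D. Slepian, The one-sided barrier problem for Gaussian noise, Bell Syst. Tech. J. 41 (1962) 463–501.

[7] K. Dębicki, Z. Michna, T. Rolski, On the supremum from Gaussian processes over infinite horizon, Probab. Math. Statist. 18 (1998) 83–100.

[8] I. Benjamini, R. Pemantle, Y. Peres, Martin capacity for Markov chains, Ann. Probab. 23 (1995) 1332–1346.

[9] G. Last, M. D. Penrose, Poisson process Fock space representation, chaos expansion and covariance inequalities, Probab. Theory Related Fields 150 (2011) 663–690.

[10] G. Last, M. Penrose, Lectures on the Poisson Process, Cambridge University Press, 2017.

[11] L. Takács, Investigation of waiting time problems by reduction to Markov processes, Acta Math. Acad. Sci. Hungar. 6 (1955) 101–129.

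[12] E. Reich, On the integrodifferential equation of Takács. I, Ann. Math. Statist. 29 (1958) 563–570.
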